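# Speed Restarting of Nesterov's ODE: A Short Proof of Linear Convergence for Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Boyd and Candès proved that their ODE model of Nesterov's method converges linearly when it is restarted each time the speed stops increasing, provided that the objective is $\mu$-strongly convex with an $L$-Lipschitz gradient. We give a short proof of this theorem. It rests on one inequality, which compares the gradients met since the last restart with the current velocity. We also prove their existence and uniqueness theorem, for any Lipschitz gradient, by a single contraction. Under the hypotheses of the restarting theorem, a brief additional argument places every restarting time between $\sqrt{5/L}$ and $\sqrt{24/\mu}$ and gives the rate $e^{-\mu t/(8\sqrt L)}$.

## 1 Introduction

Nesterov's accelerated gradient method [8] is a basic tool for minimizing a smooth convex function $f$ on $\mathbb R^n$. Su, Boyd and Candès [11, 12] identified its limit for small step sizes as

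$$\ddot X+\frac3t\dot X+\nabla f(X)=0\quad(t>0),\qquad X(0)=x_0,\quad \dot X(0)=0. \tag{1}$$

Their first theorem says that (1) is well posed despite the singular coefficient. They state it for convex $f$, but convexity is not needed.

**Theorem 1.1** ([11, Theorem 2.1]). *If $\nabla f$ is $L$-Lipschitz, then for every $x_0\in\mathbb R^n$ problem (1) has exactly one solution $X\in C^2(0,\infty)\cap C^1[0,\infty)$.*

The solution need not converge linearly, even for a strongly convex quadratic. The remedy in [11] is to stop at the *speed restarting time*

$$T=\sup\Big\{t>0:\ \frac{d}{du}\|\dot X(u)\|^2>0\ \text{ for all }u\in(0,t)\Big\},$$

solve (1) afresh from $X(T)$, and repeat. Joining these runs gives a curve $X^{\rm sr}$. If a run starts at a minimizer, the curve stays there. Our subject is the following theorem, the main result of [11, 12] on restarting. Here $x^\star$ is the minimizer of $f$ and $f^\star=f(x^\star)$.

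**Theorem 1.2** ([11, Theorem 5.2], [12, Theorem 10]). *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. There are $c_1,c_2>0$, depending only on $L/\mu$, such that for all $x_0$ and all $t\ge0$,*

$$f(X^{\rm sr}(t))-f^\star\le c_1\big(f(x_0)-f^\star\big)e^{-c_2t\sqrt L}\le\frac{c_1L\|x_0-x^\star\|^2}{2}\,e^{-c_2t\sqrt L}.$$

### 1.1 Earlier proofs and the new step

The proof of Theorem 1.2 in [11] treats the velocity as a perturbation of $-t\nabla f(x_0)/4$. It introduces $M(t)=\sup_{0<u\le t}\|\dot X(u)\|/u$ and a remainder integral, and bounds each in terms of the other. It then expands $\langle\dot X,\ddot X\rangle$ and checks the sign of a rational function. Two more lemmas give the decrease of $f$ in a run and an upper bound on $T$.

The closest later work, and the simplest earlier proof that we know, is by Maulén and Peypouquet [6]. They allow Hessian-driven damping, improve the constants, and replace strong convexity by convexity and the Polyak–Łojasiewicz inequality. Their argument keeps the function $M$, the remainder estimates and the expansion, even when the Hessian term is absent. The extensions [4, 5] take the same route.

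We compare gradients with the *current* velocity instead. The vector $-4\dot X(t)/t$ is an average of the gradients along the path. Before the restart the speed is increasing, so the path has length at most $t\|\dot X(t)\|$. Each of these gradients therefore lies within $Lt\|\dot X(t)\|$ of their average. This observation replaces the whole perturbation analysis. From [11] we retain the integrating factor $t^3$, the logarithmic growth of the energy lost to friction, and the final count of restarts.

Theorem 1.1 is proved in [11] by smoothing the coefficient $3/t$ and applying the Arzelà–Ascoli theorem, with a separate argument for uniqueness. More direct methods are standard. Cabot, Engler and Gadat [2] state a local result and continue the solution when $f$ is bounded below. The recent papers [7, 13] use a Volterra equation near $t=0$ and then treat global existence separately. We use the weighted norm of Bielecki [1], which removes the continuation step. We claim no novelty for this technique.

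### 1.2 Sharper constants

For equation (1), the proofs in [6, 11] give a constant $c_2$ that is exponentially small in $L/\mu$, and so does our short proof. A little more work removes this loss. As far as we know, the following bounds are new.

**Theorem 1.3.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. For every $x_0\ne x^\star$,*

$$\sqrt{5/L}\le T\le\sqrt{24/\mu}.$$

*Moreover, Theorem 1.2 holds with $c_1=2$ and $c_2=\mu/(8L)$.*

For comparison, the lower bound on $T$ is $4/(5\sqrt L)$ in [11] and $\sqrt{6/(5L)}$ in [6]. Both papers have upper bounds of order $e^{CL/\mu}/\sqrt L$. Polynomial upper bounds were known with positive Hessian damping [5], and for a frictionless equation with a different restarting rule [10].

### 1.3 Outline and notation

Sections 2, 3 and 4 prove the three theorems in order. Section 4 is not needed for Theorem 1.2. We write $v(t)=\|\dot X(t)\|$ for the speed.

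Besides calculus and Banach's fixed point theorem, the proofs of Theorems 1.1 and 1.2 use only the following standard inequalities, valid under the hypotheses of Theorem 1.2:

$$\|\nabla f(x)\|^2\ge2\mu\big(f(x)-f^\star\big),\qquad f(x)-f^\star\le\frac L2\|x-x^\star\|^2. \tag{2}$$

The first is the Polyak–Łojasiewicz inequality. It follows by minimizing both sides of $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$ over $y$. The second follows by integrating $\nabla f$ along the segment from $x^\star$ to $x$.

## 2 Proof of Theorem 1.1

We first write the ODE in a form that has no singularity.

**Lemma 2.1.** *A curve $X\in C^1[0,\infty)$ with $X(0)=x_0$ lies in $C^2(0,\infty)$ and solves (1) if and only if*

$$\dot X(t)=-t\int_0^1s^3\,\nabla f(X(st))\,ds\qquad(t\ge0). \tag{3}$$

*Proof.* The ODE says that $\frac{d}{dt}(t^3\dot X)=-t^3\nabla f(X)$. Integrating gives $t^3\dot X(t)=-\int_0^tu^3\nabla f(X(u))\,du$, which for $t>0$ is (3) after the substitution $u=st$. Conversely, this formula shows that $\dot X$ is $C^1$ on $(0,\infty)$, and differentiating it returns the ODE. At $t=0$, (3) is the condition $\dot X(0)=0$. ∎

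*Proof of Theorem 1.1.* For a continuous $\mathbb R^n$-valued function $V$, define the continuous functions

$$X_V(t)=x_0+\int_0^tV(u)\,du,\qquad \Phi V(t)=-t\int_0^1s^3\,\nabla f(X_V(st))\,ds.$$

By Lemma 2.1, the solutions of (1) are exactly the curves $X_V$ with $\Phi V=V$ on $[0,\infty)$.

Fix any $b>0$ and let $\lambda=2\sqrt L$. Give $C([0,b];\mathbb R^n)$ the complete norm $\|V\|_\lambda=\max_{t\le b}e^{-\lambda t}\|V(t)\|$. Since $s^3\le1$,

$$\|\Phi V(t)-\Phi W(t)\|\le L\int_0^t\!\!\int_0^u\|V(w)-W(w)\|\,dw\,du\le\frac{L}{\lambda^2}\,e^{\lambda t}\|V-W\|_\lambda .$$

Thus $\Phi$ contracts by the factor $1/4$ and has exactly one fixed point on $[0,b]$. A fixed point restricts to a fixed point on any shorter interval. The fixed points for different $b$ therefore agree, and they define the unique fixed point on $[0,\infty)$. ∎

## 3 Proof of Theorem 1.2

Consider one run, started at $x_0\ne x^\star$. By (3), $\dot X(t)/t\to-\nabla f(x_0)/4$ as $t\downarrow0$, and by (1), $\ddot X(t)$ has the same nonzero limit. Hence $\langle\dot X,\ddot X\rangle>0$ for small $t>0$, so $T>0$. By the definition of $T$, the speed is positive and increasing for $0<t\le T$. We allow $T=\infty$ for now, but $t$ is always finite.

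**Lemma 3.1.** *For $0<t\le T$ and $0\le u\le t$,*

$$\Big\|\nabla f(X(u))+\frac4t\dot X(t)\Big\|\le Lt\,v(t).$$

*Proof.* By (3) and $\int_0^14s^3\,ds=1$,

$$\nabla f(X(u))+\frac4t\dot X(t)=\int_0^14s^3\big[\nabla f(X(u))-\nabla f(X(st))\big]\,ds. \tag{4}$$

The speed on $[0,t]$ is at most $v(t)$, so $\|X(u)-X(st)\|\le t\,v(t)$. The bracket therefore has norm at most $Lt\,v(t)$. ∎

We use this bound once at each end of the path. Put $\tau=1/\sqrt L$.

**Lemma 3.2.** *We have $T\ge\tau$ and $\|\nabla f(x_0)\|\le5\sqrt L\,v(\tau)$.*

*Proof.* If $T$ is finite, then $\langle\dot X(T),\ddot X(T)\rangle=0$ by continuity. The ODE and Lemma 3.1 with $u=t=T$ give

$$0=\Big\langle\dot X(T),\ \frac1T\dot X(T)-\Big[\nabla f(X(T))+\frac4T\dot X(T)\Big]\Big\rangle\ge\Big(\frac1T-LT\Big)v(T)^2 .$$

Hence $T\ge\tau$. Now Lemma 3.1 with $u=0$ and $t=\tau$ gives $\|\nabla f(x_0)\|\le(4/\tau+L\tau)\,v(\tau)=5\sqrt L\,v(\tau)$. ∎

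*Proof of Theorem 1.2.* Let $\Delta=f(x_0)-f^\star$ and $q=\mu/(25L)$. Lemma 3.2 and (2) give $v(\tau)^2\ge2q\Delta$. By (1), the derivative of $f(X)+v^2/2$ is $-3v^2/t$, so

$$f(x_0)-f(X(t))=\frac{v(t)^2}{2}+\int_0^t\frac{3v(u)^2}{u}\,du .$$

The right side is increasing for $t\le T$, so $f(X)$ decreases throughout the run. Since $v\ge v(\tau)$ between $\tau$ and $T$, we also obtain

$$\Delta\ \ge\ f(x_0)-f(X(t))\ \ge\ q\Delta\Big(1+6\log\frac t\tau\Big)\qquad(\tau\le t\le T). \tag{5}$$

This shows both that $T\le T_{\max}:=\tau e^{1/(6q)}$ and that $f(X(T))-f^\star\le(1-q)\Delta\le e^{-q}\Delta$.

These conclusions apply to every run that does not start at $x^\star$. Each such run lasts at least $\tau$, so $X^{\rm sr}$ is defined for all time. By time $t$, either the curve has stopped at $x^\star$ or at least $\lfloor t/T_{\max}\rfloor$ runs are complete. In both cases

$$f(X^{\rm sr}(t))-f^\star\le e^{-q(t/T_{\max}-1)}\Delta .$$

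This is the first inequality of the theorem, with $c_1=e^q$ and $c_2=qe^{-1/(6q)}$. The second follows from (2). ∎

**Remark 3.3.** Convexity entered only through the first inequality in (2). The proof therefore covers any $f$, convex or not, that has an $L$-Lipschitz gradient, attains its minimum and satisfies that inequality.

It also covers the friction $r/t$ for every $r>0$, including the range $r>3$ noted in the supplement to [11]. Replace $s^3$ by $s^r$, and the constants $3,4,5$ by $r,r+1,r+2$. Then $q=\mu/((r+2)^2L)$ and $T_{\max}=\tau e^{1/(2rq)}$.

## 4 Proof of Theorem 1.3

We use the energy function of [11], with an arbitrary point in place of $x^\star$.

**Lemma 4.1.** *For every $z\in\mathbb R^n$ and $t>0$,*

$$t^2\big(f(X(t))-f(z)\big)+2\Big\|X(t)+\frac t2\dot X(t)-z\Big\|^2+\mu\int_0^tu\,\|X(u)-z\|^2\,du\le2\|x_0-z\|^2 .$$

*Proof.* Let $\mathcal E(t)$ be the sum of the first two terms. By (1), the derivative of $X+t\dot X/2$ is $-t\nabla f(X)/2$. Strong convexity then gives

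$$\dot{\mathcal E}=2t\big(f(X)-f(z)-\langle\nabla f(X),X-z\rangle\big)\le-\mu t\|X-z\|^2 .$$

Integrate, using $\mathcal E(0)=2\|x_0-z\|^2$. ∎

Taking $z$ to be the endpoint of the run bounds its duration from above.

**Lemma 4.2.** *If $x_0\ne x^\star$, then $\sqrt{5/L}\le T\le\sqrt{24/\mu}$.*

*Proof.* By Section 3, $0<T<\infty$. In (4) with $u=t=T$, use the finer estimate $\|X(T)-X(sT)\|\le(1-s)Tv(T)$. Since $\int_0^14s^3(1-s)\,ds=1/5$, the display in the proof of Lemma 3.2 improves to $0\ge(1/T-LT/5)\,v(T)^2$. This is the lower bound.

For the upper bound, let $z=X(T)$ and $a=\|x_0-z\|/v(T)$. The speed never exceeds $v(T)$ during the run. Hence $a\le T$, and $\|X(u)-z\|\ge(a-u)\,v(T)$ for $0\le u\le a$. Apply Lemma 4.1 at $t=T$ and divide by $v(T)^2$ to get

$$\frac{T^2}{2}\le2a^2-\mu\int_0^au(a-u)^2\,du=2a^2-\frac{\mu a^4}{12}\le\frac{12}{\mu}.$$

The last step maximizes a quadratic in $a^2$. ∎

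Next we take $z$ on the segment from $x_0$ to $x^\star$, a familiar device from the analysis of proximal gradient methods [9]. For discrete accelerated methods, a related contraction for runs of any length is due to Fercoq and Qu [3].

**Lemma 4.3.** *For every $t>0$,*

$$f(X(t))-f^\star\le\frac{f(x_0)-f^\star}{1+\mu t^2/4}.$$

*Proof.* Let $\theta=\mu t^2/(4+\mu t^2)$ and $z=(1-\theta)x_0+\theta x^\star$. Lemma 4.1 gives $f(X(t))\le f(z)+2\theta^2\|x_0-x^\star\|^2/t^2$. Bounding $f(z)$ by strong convexity, we get

$$f(X(t))-f^\star\le(1-\theta)\big(f(x_0)-f^\star\big)+\theta\Big(\frac{2\theta}{t^2}-\frac{\mu(1-\theta)}{2}\Big)\|x_0-x^\star\|^2 .$$

The last term vanishes by the choice of $\theta$. ∎

*Proof of Theorem 1.3.* Lemma 4.2 gives the bounds on $T$. Put $\rho=\mu/(8\sqrt L)$. By concavity, $\log(1+y)\ge y/4$ for $0\le y\le6$. Lemma 4.2 shows that $\mu T^2/4\le6$ and $T\ge2/\sqrt L$, so

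$$\log\Big(1+\frac{\mu T^2}{4}\Big)\ge\frac{\mu T^2}{16}\ge\rho T .$$

By Lemma 4.3, a run of duration $T$ therefore multiplies $f-f^\star$ by at most $e^{-\rho T}$.

Unless the curve has stopped at $x^\star$, the runs completed by time $t$ have total duration at least $t-\sqrt{24/\mu}$. Also $f(X^{\rm sr})$ is nonincreasing. Since $\mu\le L$, we have $\rho\sqrt{24/\mu}\le\sqrt{24}/8<\log2$, and thus

$$f(X^{\rm sr}(t))-f^\star\le2e^{-\rho t}\big(f(x_0)-f^\star\big).\qquad∎$$

## 5 Discussion

The restarting rule supplies its own a priori estimate: during a run, the current speed bounds all earlier speeds. Using this from the start reduces Theorem 1.2 to the averaging formula (3) and the energy balance.

Both bounds on $T$ in Theorem 1.3 have the right order. For $f(x)=\gamma\|x\|^2/2$, rescaling time shows that $T$ is an absolute constant divided by $\sqrt\gamma$, and one may take $\gamma=L$ or $\gamma=\mu$. We do not know whether the exponent $\mu/\sqrt L$ has the best possible order for speed restarting. Our results concern the ODE only and make no claim about the discrete restarted scheme.

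## References

[1] A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci. Cl. III*, 4:261–264, 1956.

[2] A. Cabot, H. Engler and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.*, 361, 2009. arXiv:0710.1107.

[3] O. Fercoq and Z. Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. arXiv:1709.02300, 2017.

[4] H. Guo, J. J. Maulén and J. Peypouquet. A speed restart scheme for a dynamical system with Hessian-driven damping and three constant coefficients. arXiv:2412.06691, 2024.

[5] J. J. Maulén, H. Guo and J. Peypouquet. Towards faster first order methods: A continuous-time model to interpolate between speed and function value restart. arXiv:2506.11267, 2025.

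[6] J. J. Maulén and J. Peypouquet. A speed restart scheme for a dynamics with Hessian driven damping. arXiv:2301.12240, 2023.

[7] P. Morteza and S. Wright. When are Nesterov trajectories eventually locally minimizing? arXiv:2610.33341, 2026.

[8] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27:372–376, 1983.

[9] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 140:125–161, 2013.

[10] A. Scagliotti and P. Colli Franzone. A piecewise conservative method for unconstrained convex optimization. arXiv:2009.11233, 2020.

[11] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Advances in Neural Information Processing Systems* 27, pages 2510–2518, 2014, with supplementary materials.

[12] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17, 2016. arXiv:1503.01243.

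[13] *The sharp damping threshold for point convergence of Nesterov flow.* arXiv:2612.10225, 2026.
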